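# An Exact Staleness-Discount Criterion for Adaptive Model Aggregation under I.I.D. Outages

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the hierarchical federated learning framework of Chen, Zhou and Zhou, a server leaves out its slowest child while the network is poor, and later averages in that child's stale model. This paper determines how strongly the stale model must be discounted. We assume that outages affect one child at a time, end with a synchronous round, and have i.i.d. lengths with finite mean. For identical losses and exact gradients, we ask whether some constant learning rate converges on every $L$-smooth loss that is bounded below, with no restriction on dimension. We prove that this happens if and only if the discount and the outage law satisfy an explicit Hardy-type condition. When the condition fails, every learning rate has a loss that grows linearly along the run with probability close to one. Consequently, undiscounted averaging is safe exactly when the outage length has a finite exponential moment. For regular heavy tails, a non-increasing discount is safe exactly when it is at most a constant times the square root of the hazard rate.

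**Keywords:** Parameter Aggregation, Federated Learning, Staleness, Lower Bounds, Hardy Inequality.

## 1. Introduction

Federated Learning (FL) trains a shared model by repeatedly averaging the models of participating nodes [2]. On an unreliable network, one slow link can hold up every other node. Chen, Zhou and Zhou [1] address this with an adaptive rule for hierarchical FL. When the measured delay exceeds a threshold, a server proceeds with $K-1$ of its $K$ children. Otherwise it waits for all of them. A model that is $\lambda$ rounds old is discounted by $\rho^\lambda$, where $0<\rho<1$.

Two questions remain. 1) The analysis in [1] treats the synchronous and asynchronous modes separately, so it does not cover the switch at which a stale model comes back. 2) An exponential discount almost erases a late contribution, and it is unclear how much of this is necessary. One might expect that random outages with a few finite moments need no discount at all once the learning rate is small.

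We show that this expectation is false. A smooth non-convex loss can detect, from the position of the model alone, how long the current outage has lasted. It can then make the model move fastest during exactly those outages that will end in a harmful average.

All results concern constant learning rates and the model of Section 3, in which outages affect one child at a time and have i.i.d. lengths with finite mean. The contributions are the following.

- We give an explicit condition on the discount and the outage law, called *admissibility*. Under it, the switching rule with a small enough learning rate has average squared gradient $O(1/R)$ over $R$ rounds, plus a floor proportional to the squared gradient error (Theorem 1).
- We prove that the condition is necessary. If it fails, then for every learning rate, number of children and number of local steps, there is a smooth loss on which the run diverges with probability close to one. All children share this loss and use exact gradients. The loss is defined on $\ell^2$, and a finite-dimensional restriction keeps the gradient bounded away from zero over any prescribed horizon (Theorem 2).
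- We evaluate the condition. Without a discount, it is equivalent to a finite exponential moment. For regular heavy tails and non-increasing discounts, it gives a square-root law in the hazard rate (Corollaries 1 and 2).

Section 2 reviews earlier work. Section 3 describes the protocol and the criterion, and Section 4 proves the two theorems. Section 5 applies them to specific outage laws, and Section 6 concludes.

## 2. Related Work

We discuss methods that average stale models, then methods that apply stale gradients, and finally the tools we borrow.

The correction in [1] has the form used in FedAsync by Xie et al. [3]. They propose constant, polynomial and hinge discounts, and prove a non-convex bound under bounded delay and bounded gradients. These two papers are the closest to ours. For convex problems, Mishchenko et al. [5] show that a scheme which averages delayed iterates converges with a learning rate independent of the delays. None of these works identifies which discounts are necessary.

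More is known when the server adds a stale gradient or increment to its current model. FedBuff [4] is analyzed under bounded staleness. Asynchronous SGD tolerates arbitrary delays with delay-adaptive learning rates [6, 7], and a recent preprint treats delay-independent constant rates [8]. For unbounded random delays, Hannah and Yin [9] and Peng et al. [10] choose the learning rate from the delay distribution. Zhang et al. [11] and Zheng et al. [12] obtain non-convex guarantees for independent delays with bounded second moment. These are sufficient conditions for a different kind of update. We show that even the finiteness of all polynomial moments does not suffice for model averaging. To our knowledge, no necessary and sufficient condition was known for non-convex averaging of stale models under random delays.

Our upper bound uses Muckenhoupt's weighted Hardy inequality [13] in its discrete form [14]. It also uses the slow variation of gradients under a small learning rate, which Peng et al. [10] combine with an exponential moment. Our lower bound activates blocks of coordinates one after another, as in the chain constructions of Carmon et al. [15]. The new ingredient is a chain that advances only while no stale model arrives.

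## 3. An Adaptive Aggregation Framework with Random Outages

We first fix a stochastic model for the rule of [1], and then state the criterion.

### 3.1. The description of the protocol

A server has $K\ge2$ children of equal weight $p=1/K$. A child that receives a model performs $H\ge1$ gradient steps with learning rate $\eta$. A *discount* is any function $v:\{0,1,\dots\}\to[0,1]$ with $v(0)=1$.

Time is divided into *episodes*. In episode $e$, one link is down for $\lambda_e\ge0$ rounds and then recovers.

**Algorithm 1.** One episode, starting from the server model $w$

1. Send $w$ to all children. One child $k_e$ computes its local model $w^{k_e}$, whose upload is delayed by $\lambda_e$ rounds.
2. For $\lambda_e$ asynchronous rounds, replace $w$ by the mean of the other $K-1$ local models and send it to those children.
3. In one synchronous round, collect all $K$ local models and set

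$$w^+=p\sum_{k\ne k_e}w^k+p\Big(v(\lambda_e)w^{k_e}+\big(1-v(\lambda_e)\big)w\Big).\tag{1}$$

An episode with $\lambda_e=0$ is an ordinary synchronous round. We write $w_r$ for the server model at the start of round $r\ge0$.

The bracket in (1) is the correction in Eq. (6) of [1]. If it is applied to every stale model, then $v(\lambda)=\rho^\lambda$. Algorithm 2 of [1] lists it only in the asynchronous branch, so a literal reading gives $v\equiv1$ at the switch. Our results cover both readings.

Suppose that all nodes of a hierarchy share one loss and use exact gradients, and that the lower layers are synchronous. Then a whole region acts as one child, with $H$ equal to its total number of steps between uploads. Our lower bound therefore applies to the top layer of [1] for every choice of its periods $\kappa_1,\kappa_2,\kappa_3$.

**Table 1.** Main notation

| Notation | Meaning |
|---|---|
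| $\lambda$ | A random variable with the common law of the $\lambda_e$ |
| $S_m$ | The tail probability $\Pr(\lambda\ge m)$ |
| $h_m$ | The hazard rate $\Pr(\lambda=m)/S_m$ |
| $\Phi_m$ | The discounted tail $\mathbb E[v(\lambda)^2\mathbf 1\{\lambda\ge m\}]$ |
| $R_N$ | The number of rounds in $N$ episodes, $\sum_{e=1}^N(\lambda_e+1)$ |

### 3.2. A criterion for the discount

For $0<\gamma<1$, define

$$S_i^\gamma=\max_{0\le j\le i}S_j(1-\gamma)^{i-j},\qquad A_m^\gamma=\sum_{i=0}^{m-1}\frac1{S_i^\gamma},\qquad \mathcal B_\gamma=\sup_{m\ge1}\Phi_mA_m^\gamma.\tag{2}$$

Thus $S_0^\gamma=1$ and $S_i^\gamma=\max\{S_i,(1-\gamma)S_{i-1}^\gamma\}\le S_{i-1}^\gamma$.

**Definition.** The discount $v$ is *admissible* for the law of $\lambda$ if $\mathcal B_\gamma<\infty$ for some $\gamma\in(0,1)$.

To motivate this, suppose that the gradient has norm $b_i$ in round $i$ of an outage. The expected descent in an episode is proportional to $\sum_iS_ib_i^2$. The stale model moves the server back by a distance proportional to $v(\lambda)\sum_{i<\lambda}b_i$, and the loss may rise by a multiple of the square of that distance. Comparing the two quantities is a weighted Hardy inequality. The parameter $\gamma$ reflects the fact that $b_i$ can grow only slowly.

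## 4. The Analysis of Convergence

The model lies in $\mathbb R^d$ or $\ell^2$. We use the following assumptions.

**Assumption 1 (Smoothness).** The gradient of $f$ is $L$-Lipschitz, and $f(w_0)-\inf f\le\Delta<\infty$.

**Assumption 2 (Gradient Error).** Every local step at a point $x$ uses a vector within distance $\zeta$ of $\nabla f(x)$.

**Assumption 3 (Outages).** The $\lambda_e$ are i.i.d. with finite mean. Each $\lambda_e$ is independent of the past, the index $k_e$ and the randomness of the local steps, taken together.

The noise and divergence bounds in Assumption 2 of [1] give our Assumption 2 with $\zeta=\sigma+\max_k\epsilon_k$.

**Theorem 1.** Let Assumptions 1–3 hold, let $\mathcal B_\gamma<\infty$, and let

$$0<\eta\le\frac{\gamma}{900\,LH\,(1+\mathcal B_\gamma/K^2)}.\tag{3}$$

Then for every $N$,

$$\mathbb E\sum_{r<R_N}\|\nabla f(w_r)\|^2\le\frac{16\Delta}{\eta H}+(72\zeta)^2\,\mathbb ER_N.\tag{4}$$

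In particular, if $\zeta=0$, then $\sum_{r\ge0}\mathbb E\|\nabla f(w_r)\|^2\le16\Delta/(\eta H)$, and $\nabla f(w_r)\to0$ almost surely.

*Proof.* Fix an episode. Let $x_i$ be the mean model of the $K-1$ connected children after $i$ local steps, continued as if the outage never ended. This path is independent of $\lambda$. The server models of the episode are $x_0,x_H,\dots,x_{\lambda H}$.

Two children that start a round from the same model stay within $2\eta H\zeta(1+\eta L)^H\le3\eta H\zeta$ of each other. Hence $x_{i+1}=x_i-\eta d_i$ with $\|d_i-\nabla f(x_i)\|\le3\zeta$, and the delayed model is within $3\eta H\zeta$ of $x_H$. With $g_i=\|\nabla f(x_i)\|+3\zeta$, we have

$$\|d_i\|\le g_i,\qquad |g_{i+1}-g_i|\le\eta Lg_i,\qquad \langle\nabla f(x_i),d_i\rangle\ge g_i^2-9\zeta g_i\ge\tfrac{15}{16}g_i^2-324\zeta^2.\tag{5}$$

Put $n=(\lambda+1)H$ and $\Sigma=\sum_{i<n}g_i^2$. Smoothness gives

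$$f(x_n)\le f(x_0)-\tfrac78\eta\Sigma+324\eta\zeta^2n.\tag{6}$$

In particular, $\mathbb E\Sigma<\infty$ whenever $\mathbb Ef(x_0)<\infty$. By (1), including when $\lambda=0$,

$$\|w^+-x_n\|\le\ell:=p\eta\Big(v(\lambda)\sum_{i<\lambda H}g_i+\sum_{\lambda H\le i<n}g_i\Big).$$

From (5), $g_n^2\le g_i^2+3\eta L\Sigma$ for every $i<n$. Since $p\le1/2$,

$$g_n\ell\le\tfrac12\eta\Sigma+\ell\sqrt{3\eta L\Sigma}\le\tfrac58\eta\Sigma+6L\ell^2.$$

Combining this with $f(w^+)\le f(x_n)+g_n\ell+L\ell^2/2$ and (6), we obtain

$$f(w^+)\le f(x_0)-\tfrac14\eta\Sigma+7L\ell^2+324\eta\zeta^2n.\tag{7}$$

It remains to bound $\mathbb E\ell^2$. Let $b_r=(\sum_{rH\le i<(r+1)H}g_i^2)^{1/2}$. By Cauchy–Schwarz,

$$\ell^2\le2p^2\eta^2H\Big(\Sigma+v(\lambda)^2\Big(\sum_{r<\lambda}b_r\Big)^2\Big).$$

The discrete Hardy inequality [13, 14] states that, for $\alpha_m\ge0$, $\tau_m>0$ and $b_m\ge0$,

$$\sum_{m\ge0}\alpha_m\Big(\sum_{r\le m}b_r\Big)^2\le4\,\sup_{m\ge0}\Big(\sum_{r\ge m}\alpha_r\cdot\sum_{r\le m}\tau_r^{-1}\Big)\sum_{r\ge0}\tau_rb_r^2.$$

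Take $\alpha_m=\Pr(\lambda=m+1)\,v(m+1)^2$ and $\tau_r=S_r^\gamma$. The supremum is then $\mathcal B_\gamma$. By (3) and (5), $b_{r+1}^2\le(1+\gamma/2)b_r^2$, so

$$\sum_rS_r^\gamma b_r^2\le\sum_jS_jb_j^2\sum_{i\ge0}\big((1-\gamma)(1+\gamma/2)\big)^i\le\frac2\gamma\sum_jS_jb_j^2.$$

The sum $\sum_jS_jb_j^2$ is the conditional expectation of $\Sigma$ given the path. Therefore

$$7L\,\mathbb E\ell^2\le14p^2\eta^2LH\,(1+8\mathcal B_\gamma/\gamma)\,\mathbb E\Sigma\le\tfrac18\eta\,\mathbb E\Sigma.$$

Finally, (5) gives $b_r^2\ge\frac H2\|\nabla f(x_{rH})\|^2$. Taking expectations in (7) and summing over episodes proves (4). ∎

The next theorem shows that admissibility cannot be weakened, even when $\zeta=0$.

**Theorem 2.** Let Assumption 3 hold, and suppose that $v$ is not admissible. Fix any $K\ge2$, $H\ge1$, $L,\Delta,\eta>0$ and $\alpha\in(0,1)$. There are $\varepsilon>0$, a loss $f$ on $\ell^2$ and a point $w_0$ satisfying Assumption 1 with the following property. If all children use exact gradients of $f$, then with probability at least $1-\alpha$,

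$$\inf_{r\ge0}\|\nabla f(w_r)\|\ge\varepsilon\qquad\text{and}\qquad\liminf_{r\to\infty}\frac{f(w_r)}r>0.\tag{8}$$

For every $R$, there is also a finite-dimensional instance with the same $L,\Delta,\varepsilon$ on which $\min_{r\le R}\|\nabla f(w_r)\|\ge\varepsilon$ with probability at least $1-\alpha$.

*Proof.* The loss is built from copies of a finite-dimensional *machine*. A machine starts just after a stale model has arrived. It then topples a chain of unstable blocks, which continues only while no further stale model arrives. Each block lowers the loss and pushes a shared pair of coordinates forward. If the whole chain completes, the next stale model pulls that pair back onto high ground, where it is trapped. We choose the block sizes so that the expected rise exceeds the expected fall.

**Step 1: Conventions.** Multiplying the loss by $\eta$, we may take the learning rate to be $1$, provided that the smoothness constant can be made arbitrarily small. The change $f\mapsto c^2f(\cdot/c)$ rescales the run and preserves smoothness, so any finite initial gap will do. Below, $C$ denotes absolute constants.

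We first study a function $F$ that is unbounded below. Let $G(x)=x-\nabla F(x)$. In an episode starting at $x_0$, put $x_i=G^i(x_0)$. The next episode starts at

$$(1-p)x_{(\lambda+1)H}+p\big(v(\lambda)x_H+(1-v(\lambda))x_{\lambda H}\big).\tag{9}$$

List the points $x_0,\dots,x_{(\lambda+1)H-1}$ of successive episodes as $\xi_0,\xi_1,\dots$, so that $w_r=\xi_{rH}$.

The last step of an episode with $\lambda\ge1$ is a *merge*. It has the form $\xi_{t+1}=(1-p)G(\xi_t)+p\bar\xi$, where $\bar\xi$ is a convex combination of the episode's points from $x_1$ up to $\xi_t$. Every other step is *plain*, with $\xi_{t+1}=G(\xi_t)$.

**Step 2: Parameters.** Since $v$ is not admissible, some $\lambda_*\ge1$ has positive probability. Define

$$P(X)=(1-p)X^{(\lambda_*+1)H}+p\big(v(\lambda_*)X^H+(1-v(\lambda_*))X^{\lambda_*H}\big).$$

If $G$ multiplies a coordinate by $X$, then an episode with $\lambda=\lambda_*$ multiplies it by $P(X)$. We make the following choices in order, with $c_0$ a sufficiently small absolute constant.

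1. Choose $\theta=1+\beta$, with $\beta\le1/10$ as small as desired, such that $P(\theta)^j\ne\theta^i$ for all $j\ge1$ and $i\in\mathbb Z$. Since $P$ is not a monomial, only countably many $\theta$ are excluded. Note that $P(\theta)\ge\theta$. Fix $J$ with $P(\theta)^J\ge4$.
2. Choose $0<\nu\le c_0p\beta^2$ such that
$$|\theta^iP(\theta)^{-j}-1|>4\nu\qquad(i\in\mathbb Z,\ 1\le j\le J).\tag{10}$$
3. Choose a multiple $k=H\bar k$ of $H$ such that $\delta:=\theta^{1-k}\le c_0\beta\nu$. Put $s=\theta^{-k}/P(\theta)$.
4. Choose $\gamma\in(0,1)$ with $(1-\gamma)^{\bar k}\ge1/2$ and $1-\gamma>\pi_0:=\Pr(\lambda=0)$.

The chain length $M\ge1$ is chosen last. Set

$$a_j=1/S^\gamma_{j\bar k},\qquad A=\sum_{j=1}^Ma_j,\qquad Z=\delta A/2.$$

Then $a_0=1$ and $a_{j-1}\le a_j\le2a_{j-1}$.

**Step 3: The function.** A machine has blocks $y^0,\dots,y^M\in\mathbb R^2$ and a further pair $z\in\mathbb R^2$. Write $u^j=y^j/a_j$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

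*Blocks.* Let $\psi$ be even, with $\psi(0)=0$ and $\psi'(x)=\max\{0,\min\{x,6-x\}\}$ for $x\ge0$. Put

$$D(u)=(\theta-1)\psi(u_1)+(\theta^2-1)\psi(u_2).$$

Then $0\le D(u)\le\min\{3,\|u\|^2\}$. On $[0,3]^2$ we have $u+\nabla D(u)=(\theta u_1,\theta^2u_2)$.

*Gates.* The gate with center $c$, radius $\varrho$ and kick $q$ is the function

$$\Gamma(y)=\langle q,y-c\rangle\,\chi(\|y-c\|/\varrho).$$

It is *active* when $\|y-c\|<\varrho$. Its Hessian has norm at most $C\|q\|/\varrho$, and

$$\nabla\Gamma(y)=\tau q+\tau'(y-c),\qquad 0\le\tau\le1,\quad|\tau'|\le C\|q\|/\varrho.\tag{11}$$

When $\|y-c\|\le\varrho/2$, the gradient is exactly $q$.

Place points $z^0=(0,0),z^1,\dots,z^M=(Z,Z)$ in order along the broken line through $(Z,0)$, with arc length $\delta a_j$ between $z^{j-1}$ and $z^j$. We use the following gates.

- $\Gamma_0$ acts on $y^0$. It has center $(s,0)$, radius $\nu s$ and kick $(0,\delta^2/P(\theta^2))$.
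- For $1\le j\le M$, $\Gamma_j$ acts on $(y^{j-1},y^j,\dots,y^M,z)$. It has center $(a_{j-1}(1,1),0,\dots,0,z^{j-1})$ and radius $\nu a_{j-1}$. Its kick is $a_j(\delta,\delta^2)$ on $y^j$, is $z^j-z^{j-1}$ on $z$, and is zero elsewhere.

Every gate has $\|q\|/\varrho\le4\delta/\nu\le4c_0\beta$. The supports of $\Gamma_1,\dots,\Gamma_M$ are disjoint: for $i<j$, the gate $\Gamma_i$ needs $u^{j-1}$ near $0$, while $\Gamma_j$ needs it near $(1,1)$. Hence

$$V^\circ=\sum_{j=0}^M\big(a_j^2D(u^j)+\Gamma_j\big)$$

is $C\beta$-smooth, uniformly in $M$.

For $j\ge1$, on the support of $\Gamma_j$ we have $|\Gamma_j|\le4\delta\nu a_{j-1}^2$ and $D(u^{j-1})\ge\beta/4$. On the support of $\Gamma_0$ we have $|\Gamma_0|\le4\delta\nu s^2$ and $D(u^0)\ge\beta s^2/4$. Therefore, everywhere,

$$0\le V^\circ\le2\sum_{j=0}^Ma_j^2D(u^j).\tag{12}$$

*High ground.* Let $E=(\mathbb R\setminus(0,1))\cup\{2^{-i}:i\ge1\}$ and $\omega(x)=\int_0^x\operatorname{dist}(x',E)\,dx'$. Then $\omega(2^{-i})=4^{-i}/12$. Define

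$$U^\circ(z)=\beta Z^2\,\omega(1-z_1/Z)\,\big(1-\chi(2|z_2|/Z)\big).$$

This function is non-negative and $C\beta$-smooth. Its value and gradient vanish on the broken line.

Take machines $l=0,1,\dots$ on disjoint coordinates. Let $U$ and $V$ be the sums of their copies of $U^\circ$ and $V^\circ$, and let $F=U-V$. Each summand vanishes at the origin together with its gradient, so $U$ and $V$ are well defined and $C\beta$-smooth on $\ell^2$.

Machine $l$ starts with $y^0=(s_l,0)$, where $s_l=s(1-\nu/2)^l$, and with all other coordinates zero. Under $F$, the machines interact only through their common outage sequence.

**Step 4: The motion of a machine.** Fix a block. Let $u(t)$ and $\hat u(t)$ be its normalized positions in $\xi_t$ and $G(\xi_t)$. Write

$$\hat u(t)=u(t)+\nabla D(u(t))+d(t),$$

where $d(t)$ is the force from the gates. Then $\|d(t)\|\le C\delta\le\nu$. Moreover, $d(t)=0$ unless $u(t)$ lies in one of the balls

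$$\mathcal I=\{\|u\|<\nu\},\qquad\mathcal O=\{\|u-(1,1)\|<\nu\}.$$

Kicks on block coordinates are non-negative. Inside an active gate, a non-negative block coordinate $y_i$ satisfies $|y_i-c_i|\le y_i$. So (11) gives $d_i(t)\ge-\frac\beta2u_i(t)$. By induction, $\hat u(t)\ge u(t)\ge0$ coordinatewise, and $\hat u_i(t)\ge(1+\beta/2)u_i(t)$ when $u_i(t)\le3$.

Thus block coordinates do not decrease within an episode. By (9), their values at the start of the next episode are at least those in $x_1$, and at least half those in $x_{(\lambda+1)H}$. Consequently,

$$u(t')\ge\tfrac12\hat u(t)\qquad\text{for all }t'>t.\tag{13}$$

In particular, once a coordinate of $\hat u$ exceeds $3$, the block can never again be in $\mathcal O$.

Merges are detected by the concave function $\mathcal N(u)=u_2-u_1^2$. A gradient step from $[0,3]^2$ with no gate force multiplies $\mathcal N$ by $\theta^2$, and $|\mathcal N|\le4\nu$ on $\mathcal O$. At a merge,

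$$\mathcal N\big((1-p)\hat u+p\bar u\big)=(1-p)\mathcal N(\hat u)+p\mathcal N(\bar u)+p(1-p)(\hat u_1-\bar u_1)^2.\tag{14}$$

**Claim 1.** *Each block is in $\mathcal O$ at no more than one step.*

Let $n$ be its first visit, and let $t\ge n$ be the next merge. By (13), the block never returns to $\mathcal I$. At steps $n+1,\dots,t$, its first coordinate exceeds $1+\nu$, so it is outside $\mathcal O$ and feels no gate force. We may assume that the merge exists and that $\hat u(t)\in[0,3]^2$, since otherwise we are done.

Consider the points from just after the previous merge, or from time zero, up to $\hat u(t)$. We show that all of them have $\mathcal N\ge-C\nu$.

- Points up to the last gate force before step $n$, if there is one, lie in $\mathcal I$ by monotonicity.
- Later points up to step $n$ have $|\mathcal N|\le|\mathcal N(u(n))|\le4\nu$.
- We have $|\mathcal N(\hat u(n))|\le C\nu$. From there on, $\mathcal N$ is multiplied by the square of the growth of $u_1$, hence by at most $9$.

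Since $\hat u_1(t)-\bar u_1\ge\beta/4$, concavity and (14) give

$$\mathcal N(u(t+1))\ge p\beta^2/32-C\nu>4\nu.$$

A new episode starts at step $t+1$. The set $\{\mathcal N>4\nu\}$ is convex, misses $\mathcal O$, and is preserved by linear steps. The block therefore stays in it until a coordinate of $\hat u$ exceeds $3$. This proves Claim 1.

**Claim 2.** *If block $j\ge1$ ever leaves the origin, then block $0$ visits $\mathcal O$ at some step $n$, and steps $n,\dots,n+(j-1)k-1$ are all plain.*

By (11), block $i\ge1$ stays at the origin until $\Gamma_i$ is active, which requires block $i-1$ to be in $\mathcal O$. By Claim 1, the gates $\Gamma_1,\Gamma_2,\dots$ are therefore active in order and at most once each.

Suppose that $\Gamma_i$ is active at step $n_i$ and that block $i$ visits $\mathcal O$ at step $n'$. It suffices to show that $n'=n_i+k$ and that steps $n_i,\dots,n'-1$ are plain. We have $\hat u(n_i)=\tau(\delta,\delta^2)$ with $0<\tau\le1$. There is no further gate force before $n'$, and by (13) the gradient steps before $n'$ are linear. Until the first merge at or after $n_i$, all positions of the block have $\mathcal N\ge0$.

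If such a merge occurs before $n'$, then $\bar u_1\le\hat u_1/\theta$, and (14) places the block in

$$\{u:\ u_2\ge(1+p\beta^2/4)\,u_1^2\}.$$

This set is convex, is preserved by linear steps, and misses $\mathcal O$, which is a contradiction. So the steps are plain, and $u_2(n')/u_1(n')=\theta^{n'-n_i-k}$. On $\mathcal O$ this ratio is within $3\nu$ of $1$, which forces $n'=n_i+k$. This proves Claim 2.

**Claim 3.** *If block $0$ visits $\mathcal O$ at step $n$, then $\Gamma_0$ was active at some step $n_0<n$ such that one of the steps $n_0,\dots,n-1$ is a merge.*

The second coordinate stays zero until $\Gamma_0$ is active. Let $n_0$ be the last step before $n$ at which it is active. Its force is at most $C\delta s\le\nu s$, so $\hat u_1(n_0)/(\theta s)$ is within $2\nu$ of $1$. If all steps from $n_0$ to $n-1$ were plain, then $\theta^{n-n_0}s=\theta^{n-n_0-k}/P(\theta)$ would be within $4\nu$ of $1$. This contradicts (10) and proves Claim 3.

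Let $\Pi_t$ be the scalar process obtained from the same outages with $G(x)=\theta x$ and $\Pi_0=1$. It satisfies $\Pi_{t+1}\le\theta\Pi_t$, and $\Pi_{t'}\ge\Pi_t/2$ for $t'\ge t$. Block $0$ of machine $l$ equals $(s_l\Pi_t,0)$ until it meets a gate or leaves $[0,3]^2$.

Call an episode $e\ge J+2$ *successful* if $\lambda_e>M\bar k$ and $\lambda_{e-1}=\dots=\lambda_{e-J-1}=\lambda_*$.

**Claim 4.** *Each successful episode $e$ has its own machine in which, at all times after the episode,*

$$U^\circ\ge\beta p^2Z^2v(\lambda_e)^2/48.\tag{15}$$

Let $b$ be the first step of episode $e-1$. Since $\Pi_b\ge1$, some $l$ has $\tau:=s_l\Pi_b/s\in[1-\nu/2,1]$. For $t$ in the preceding $J$ episodes, $\Pi_t/\Pi_b$ has the form $\theta^iP(\theta)^{-j}$ with $1\le j\le J$. For earlier $t$, it is at most $2P(\theta)^{-J}\le1/2$. In both cases it is at most $2$. By (10), machine $l$ has therefore met no gate before step $b$.

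At step $b$, its block $0$ is at $(\tau s,0)$ and receives the exact kick of $\Gamma_0$. It then leaves that gate and moves linearly. At the start of episode $e$, it is at

$$\big(P(\theta)\tau s,\ \theta^{-2}\delta^2\big)=(\tau\theta^{-k},\theta^{-2k}).$$

Number the steps of episode $e$ from zero. At step $k$, block $0$ is at $(\tau,1)$, so $\Gamma_1$ delivers its exact kick. Inductively, $\Gamma_j$ delivers its exact kick at step $jk$, moving $z$ to $z^j$. Block $j$ then reaches $(1,1)$ at step $(j+1)k$, while $z$ rests on the broken line.

Since $k\ge H$ and $\lambda_eH>Mk$, the point $x_H$ has $z=0$, whereas $x_{\lambda_eH}$ and $x_{(\lambda_e+1)H}$ have $z=(Z,Z)$. By (9), the episode ends with

$$z=(1-pv(\lambda_e))(Z,Z).$$

No gate acts on $z$ again. The bound (15) is trivial if $v(\lambda_e)=0$. Otherwise, choose $i\ge2$ with $pv(\lambda_e)\in[2^{-i},2^{-i+1}]$. The coordinate $z_2\ge Z/2$ stays fixed, and a gradient step maps $x=1-z_1/Z$ to $x-\beta\omega'(x)$. Both this map and averaging preserve the interval $[2^{-i},2^{-i+1}]$. Hence $\omega(x)\ge4^{-i}/12\ge p^2v(\lambda_e)^2/48$ forever.

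Block $0$ of this machine visits $\mathcal O$ during episode $e$. By Claim 1, different successful episodes use different machines. This proves Claim 4.

**Step 5: The rise exceeds the fall.** From now on, $C_1,C_2,\dots$ and $c_1$ are positive constants that may depend on everything except $M$ and the time.

Say that machine $l$ *wakes* at the first step with $s_l\Pi_t\ge s/2$. Before that, it meets no gate. The $s_l$ are geometric, and the running maximum of $\Pi$ grows by a factor of at most $\theta$ per step. So at most $C_1(\lambda_e+1)$ machines wake in episode $e$. By (12), all sleeping machines together contribute at most a constant $C_2$ to $V$.

Consider a machine that wakes in episode $e$. Its block $0$ has $u_1\ge s/4$ at the start of episode $e+1$. Each further episode multiplies this starting value by at least $1+\beta/2$ until it exceeds $3$. A visit to $\mathcal O$ can therefore occur only by episode $e+I$, for an integer $I\ge1$ independent of $M$. By Claim 3, the last merge before such a visit immediately precedes one of the episodes $e+1,\dots,e+I$.

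Let $\Lambda_e$ be the number of consecutive merge-free rounds from the start of episode $e$, and put

$$\Xi_e=\sum_{j=1}^Ma_j^2\,\mathbf 1\{\Lambda_e\ge(j-1)\bar k\}\ \ge1.$$

By Claim 2 and (12), the machine never contributes more than $12\sum_{i=1}^I\Xi_{e+i}$ to $V$. Define

$$Y_e=12C_1(\lambda_e+1)\sum_{i=1}^I\Xi_{e+i}.$$

Let $X_e$ be the right side of (15) if episode $e$ is successful, and zero otherwise. At every step $t$ of episode $n$,

$$(U-2V)(\xi_t)\ge\sum_{e<n}X_e-2\sum_{e\le n}Y_e-2C_2.\tag{16}$$

Conditioning on the number of initial episodes with $\lambda=0$, and using $\pi_0<1-\gamma$, gives

$$\Pr(\Lambda_e\ge m)=\sum_{i=0}^m\pi_0^iS_{m-i}\le S_m^\gamma\sum_{i\ge0}\Big(\frac{\pi_0}{1-\gamma}\Big)^i=C_3S_m^\gamma.$$

Hence $\mathbb E\Xi_e\le C_3\sum_{j=1}^Ma_j^2/a_{j-1}\le2C_3A$. The variables $\Xi_{e+i}$ with $i\ge1$ are independent of $\lambda_e$, whose mean is finite. Therefore, for $e\ge J+2$,

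$$\mathbb EY_e\le C_4A,\qquad\mathbb EX_e=c_1A^2\,\Phi_{M\bar k+1}.\tag{17}$$

For $M\bar k<m\le(M+1)\bar k$, we have $\Phi_m\le\Phi_{M\bar k+1}$ and $A_m^\gamma\le\bar k\sum_{j=1}^{M+1}a_j\le3\bar kA$. Since $\mathcal B_\gamma=\infty$, the product $A\,\Phi_{M\bar k+1}$ is unbounded in $M$. By (17), we can fix $M$ such that $\mathbb EX_e\ge3\,\mathbb EY_e$.

For $e\ge J+2$, both $X_e$ and $Y_e$ are fixed integrable functions of shifts of an i.i.d. sequence. Also $R_n/n\to1+\mathbb E\lambda$ almost surely. The ergodic theorem and (16) now give

$$\liminf_{t\to\infty}\frac{(U-2V)(\xi_t)}t>0\qquad\text{almost surely}.\tag{18}$$

The gradient also stays away from zero. At any step $t$, the sleeping machine with the smallest index $l$ has $s_l\max_{t'\le t}\Pi_{t'}\ge(1-\nu/2)s/2$, and so $s_l\Pi_t\ge s/8$. The partial derivative in its first coordinate gives

$$\|\nabla F(\xi_t)\|\ge\beta s/8.\tag{19}$$

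**Step 6: Making the loss bounded below.** By (18), there is $\Delta_0>0$ such that the event

$$\mathcal E=\{(2V-U)(\xi_t)<\Delta_0\text{ for all }t\}$$

has probability at least $1-\alpha$. Put $\bar U=U+\Delta_0$ and

$$f=\bar U-V\chi(V/\bar U).$$

Then $f\ge0$ and $f(w_0)\le\Delta_0$. As a function of $(\bar U,V)$, this expression has bounded first derivatives. Its second derivatives are at most $C/\bar U$ in absolute value and vanish for $V\ge\bar U$. Since $U$ and $V$ are non-negative and $C\beta$-smooth, we have $\|\nabla U\|^2\le C\beta U$ and $\|\nabla V\|^2\le C\beta V$. The chain rule shows that $f$ is $C\beta$-smooth, and $\beta$ was arbitrarily small.

On the open set $\{2V-U<\Delta_0\}$, we have $f=F+\Delta_0$. On $\mathcal E$, the runs for $f$ and $F$ therefore coincide, and (18) and (19) give (8).

For a horizon $R$, keep only machines $0,\dots,l_0$, where $s_{l_0}\theta^{RH}<s/2$, and restrict $f$ to their coordinates. Up to step $RH$, the deleted machines are asleep. Deleting them leaves $U$ unchanged and does not increase $V$. The machine used in (19) is kept, so the same gradient bound holds on $\mathcal E$ through round $R$. ∎

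## 5. Evaluation under Different Outage Laws

For identical losses and exact gradients, Theorems 1 and 2 show that admissibility is equivalent to the existence of a constant learning rate that works for every loss satisfying Assumption 1. The answer does not depend on $K$ or $H$. We now evaluate the criterion analytically.

### 5.1. Aggregation without a discount

**Corollary 1.** If $\mathbb Ee^{c\lambda}<\infty$ for some $c>0$, then every discount is admissible. Conversely, if $\inf_mv(m)>0$ and $v$ is admissible, then $\mathbb Ee^{c\lambda}<\infty$ for some $c>0$.

*Proof.* We always have $\Phi_m\le S_m$ and $A_m^\gamma\le m(1-\gamma)^{-m}$. If $S_m$ decays exponentially, their product is bounded for small $\gamma$.

For the converse, the hypotheses give $S_mA_m^\gamma\le B$ for some $\gamma$ and $B$. Put $y_m=S_m^\gamma A_m^\gamma$, with $y_0=0$. The recursion after (2) gives

$$y_m\le\max\{B,(1-\gamma)(y_{m-1}+1)\}.$$

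By induction, $y_m\le B':=\max\{B,1/\gamma\}$. Hence $A_{m+1}^\gamma=A_m^\gamma+1/S_m^\gamma\ge(1+1/B')A_m^\gamma$. So $S_m\le B/A_m^\gamma$ decays exponentially. ∎

For example, $S_m=e^{-\sqrt m}$ has finite moments of every order, yet no constant learning rate makes undiscounted averaging safe for it.

### 5.2. Discounts for heavy-tailed outages

For every law, $A_m^\gamma\le m/S_m$ whenever $S_m>0$. Hence

$$\mathcal B_\gamma\le\sup_m\,m\,v(m)^2.$$

The discount $\rho^m$ of [1] is therefore always admissible, provided that it is also applied at the switch. For regular tails, the exact limit is set by the hazard rate.

**Corollary 2.** Suppose that $h_m$ is eventually positive and non-increasing, with $h_m\to0$, $h_m=O(h_{2m})$ and $1/h_m=O(m)$. A non-increasing discount $v$ is admissible if and only if

$$v(m)=O\big(\sqrt{h_m}\big).$$

*Proof.* Suppose that $v(m)^2=O(h_m)$. Then $\Phi_m=O(h_mS_m)$. For $i<m$ with $i$ large,

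$$\frac1{S_{i+1}}-\frac1{S_i}=\frac{h_i}{S_{i+1}}\ge\frac{h_m}{S_i}.$$

Summing gives $A_m^\gamma\le O(1)+1/(h_mS_m)$, so $\mathcal B_\gamma<\infty$.

Conversely, suppose that $\mathcal B_\gamma<\infty$. Since $h_i\to0$, the sequence $S_i(1-\gamma)^{-i}$ is eventually increasing, and so $S_i^\gamma=O(S_i)$. For large $n$, take $d=\lfloor c/h_n\rfloor$, with a fixed $c>0$ small enough that $d\le n/4$. On $[n-2d,n]$ we have $h_i=\Theta(h_n)$, and hence $S_i=\Theta(S_n)$. For $m=n-d$, it follows that

$$\Phi_m\ge v(n)^2\,d\,h_nS_n,\qquad A_m^\gamma=\Omega(d/S_n).$$

Their product is $\Omega(v(n)^2/h_n)$ and is at most $\mathcal B_\gamma$. ∎

**Table 2.** Admissible non-increasing discounts for common tails

| Outage law | $S_m$ | Admissible exactly when |
|---|---|---|
| Geometric, $c>0$ | $e^{-cm}$ | always |
| Weibull, $0<b<1$ | $\exp(-m^b)$ | $v(m)=O(m^{-(1-b)/2})$ |
| Log-normal type | $\exp(-\ln^2(1+m))$ | $v(m)=O(\sqrt{(\ln m)/m})$ |
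| Pareto, $a>1$ | $(1+m)^{-a}$ | $v(m)=O(m^{-1/2})$ |

The Pareto threshold does not depend on $a$, so additional finite moments do not relax it. The exponential discount of [1] can be weakened to the rates in Table 2, and no further.

## 6. Conclusion

This paper characterizes the discounts under which adaptive all-but-one aggregation admits a constant learning rate that converges on all $L$-smooth losses bounded below. The setting has identical losses, exact gradients, and i.i.d. outages of finite mean that end with a synchronous round. The criterion is a weighted Hardy condition. It shows that, under heavy-tailed outages, a worst-case guarantee requires discounting the stale model at the return to synchronous mode as well.

The lower bound is a worst-case construction. Its constant $\varepsilon$ can be very small, and its finite-dimensional versions have dimension growing with the horizon. We do not claim that the learning rate in (3) or the error floor in (4) is optimal. It remains open whether the same criterion holds in a fixed dimension, or when several outages overlap.

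## References

1. Z. Chen, C. Zhou, Y. Zhou, A hierarchical federated learning model with adaptive model parameter aggregation, Computer Science and Information Systems 20 (3) (2023) 1037–1060.
2. B. McMahan, E. Moore, D. Ramage, S. Hampson, B. A. y Arcas, Communication-efficient learning of deep networks from decentralized data, in: AISTATS, 2017, pp. 1273–1282.
3. C. Xie, S. Koyejo, I. Gupta, Asynchronous federated optimization, arXiv:1903.03934 (2019).
4. J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, D. Huba, Federated learning with buffered asynchronous aggregation, in: AISTATS, 2022. arXiv:2106.06639.
5. K. Mishchenko, F. Iutzeler, J. Malick, M.-R. Amini, A delay-tolerant proximal-gradient algorithm for distributed learning, in: ICML, 2018.
6. K. Mishchenko, F. Bach, M. Even, B. Woodworth, Asynchronous SGD beats minibatch SGD under arbitrary delays, in: NeurIPS, 2022. arXiv:2206.07638.
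7. A. Koloskova, S. U. Stich, M. Jaggi, Sharper convergence guarantees for asynchronous SGD for distributed and federated learning, in: NeurIPS, 2022.
8. Delay-independent constant stepsizes suffice for pure asynchronous SGD, preprint, arXiv:2612.47628.
9. R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, arXiv:1609.04746 (2016).
10. Z. Peng, Y. Xu, M. Yan, W. Yin, On the convergence of asynchronous parallel iteration with unbounded delays, arXiv:1612.04425 (2016).
11. X. Zhang, J. Liu, Z. Zhu, Taming convergence for asynchronous stochastic gradient descent with unbounded delay in non-convex learning, arXiv:1805.09470 (2018).
12. X. Zheng, T. Javidi, B. Touri, Convex and non-convex federated learning with stale stochastic gradients: Diminishing step size is all you need, arXiv:2603.02639 (2026).
13. B. Muckenhoupt, Hardy's inequality with weights, Studia Mathematica 44 (1972) 31–38.
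14. L. Miclo, An example of application of discrete Hardy's inequalities, Markov Processes and Related Fields 5 (1999) 319–330.
15. Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford, Lower bounds for finding stationary points I, Mathematical Programming 184 (2020) 71–120.
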